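# Gating sustains chaos without unstable fixed points in wide, strongly biased LSTMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaos in large random recurrent neural networks is usually tied to a proliferation of unstable fixed points. We prove that this link fails for the LSTM, and we identify what governs its dynamics instead. We consider the standard LSTM with Gaussian weights and no input, in a long-memory regime: the forget and input gates have biases of order $L$ and gains of order $\sqrt L$, the output gate is switch-like, and there are no other biases. We take $L$ large and then the width $N$ large. Two explicit exponents measure how often rare gate fluctuations write to a cell and erase it. If writing wins, a large random initial cell state produces chaos for a number of steps proportional to $N$, and we obtain the exact exponent of the memory time. If the input bias is the stronger of the two biases, the origin is stable and is the only fixed point, whichever process wins. In that case we also show that the trajectory converges to the origin when erasing wins. This gives the exact boundary of a chaotic phase that contains no unstable fixed point.

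**Keywords:** RNN, LSTM, GRU, chaos, topological complexity, mean-field theory

## 1 Introduction

Much of our understanding of recurrent neural networks (RNNs) comes from their fixed points. Trained networks are reverse engineered by finding fixed points and linearizing around them (Sussillo and Barak, 2013). In the classical random RNN, chaos begins at the gain where the origin loses stability (Sompolinsky et al., 1988). The expected number of fixed points becomes exponentially large at the same gain, which suggests that these fixed points are the mechanism behind the chaos (Wainrib and Touboul, 2013).

Can, Krishnamurthy and Schwab (2020) asked how gates change this picture. For the gated recurrent unit (GRU), they drew a phase diagram from the mean-field fixed-point equations and associated the appearance of unstable fixed points with chaos. For the long short-term memory network (LSTM), they computed the spectrum of the instantaneous Jacobian and traced its slow modes to the forget gate. Their analysis leaves two questions open. When does a random LSTM sustain its own activity? And how long does it remember, once its gates fluctuate in time?

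We answer both questions for wide LSTMs whose forget and input gates are strongly biased toward retention and whose output gate is switch-like. Section 3 gives the precise scaling. The answers involve all three gates:

- The **output** gate generates fast chaotic fluctuations of a universal size $\Delta_*\approx0.105$.
- These fluctuations occasionally open the **input** gate of each neuron, so that its cell is written at a rate $e^{-R_i^*L}$.
- They also act on the **forget** gate, so that the cell is erased at a rate $e^{-R_f^*L}$.

When $R_i^*<R_f^*$, a large random initial state leads to chaos for a time proportional to the width (Theorem 3), with memory time $e^{(R_f^*+o(1))L}$ (Theorem 4). In the order of limits of mean-field theory, where $N\to\infty$ first, this chaos lasts forever.

A fixed point cannot use this mechanism, because its gates never change. If the input bias is stronger than the forget bias, the origin is stable and there is no other fixed point (Theorem 2). In this case the trajectory converges to the origin when $R_i^*>R_f^*$ (Theorem 5). The network therefore undergoes a sharp transition to chaos across which its set of fixed points, and the Jacobian at its only fixed point, do not change.

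## 2 Prior work

The expected number of fixed points of the ungated network was computed by Stubenrauch et al. (2022) and established rigorously by Touboul (2026). Several studies have shown, with the methods of statistical physics, that fixed points can appear *before* chaos. Krishnamurthy et al. (2022) found this in a continuous-time gated network, together with a discontinuous transition at which chaos coexists with a stable origin. Pazó (2024) found the same ordering for a modified activation function. Fournier et al. (2025) showed in a solvable model that the chaotic attractor need not resemble the most numerous equilibria. In these examples chaos is still accompanied by unstable fixed points. We prove the opposite separation.

Chaos can also arise through an oscillatory instability, as in networks with adaptation (Muscinelli et al., 2019), but there the origin is unstable. Chaotic systems whose only equilibrium is stable are known as designed low-dimensional examples (Wang and Chen, 2012). We borrow the word *hidden* from that literature.

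For random LSTMs, Gilboa et al. (2019) developed a mean-field theory with weights redrawn at each step, and Engelken et al. (2020) computed Lyapunov spectra numerically. Fioratti et al. (2026) proposed the instability of the origin as a criterion for the edge of chaos and verified it numerically for several initializations. Our regime is one where that criterion does not apply. Large gate biases of opposite signs are used in the chrono initialization of Tallec and Ollivier (2018).

Our proofs draw on four existing ideas:

- Gaussian conditioning (Bolthausen, 2014; Yang, 2019), combined with uniform concentration in the spirit of Li and Wei (2022);
- the overlap recursion of Derrida and Pomeau (1986);
- the free energy of the random energy model (Derrida, 1981), which has the form of our exponents;
- the strong anticoncentration inequality of Kane (2014).

Section 3 describes the model. Section 4 states the results for the LSTM, and Section 5 compares them with the GRU. The longer proofs are in the appendices.

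## 3 Problem setup

The LSTM has a cell state $\mathbf c_t\in\mathbb R^N$ and a hidden state $\mathbf h_t\in\mathbb R^N$. Without input, it evolves by

$$
\begin{aligned}
\mathbf f_t&=\sigma(U_f\mathbf h_{t-1}+b_f), & \mathbf i_t&=\sigma(U_i\mathbf h_{t-1}+b_i), & \mathbf o_t&=\sigma(U_o\mathbf h_{t-1}),\\
\mathbf y_t&=U_h\mathbf h_{t-1}, & \mathbf c_t&=\mathbf f_t\odot\mathbf c_{t-1}+\mathbf i_t\odot\phi(\mathbf y_t), & \mathbf h_t&=\mathbf o_t\odot\phi(\mathbf c_t).
\end{aligned}\tag{1}
$$

Here $\sigma(x)=(1+e^{-x})^{-1}$ and $\phi=\tanh$. The entries of $U_k$, for $k\in\{f,i,o,h\}$, are independent $\mathcal N(0,a_k^2/N)$. They are drawn once and used at every step.

The **long-memory regime** is the scaling

$$
b_f=\beta_fL,\qquad b_i=-\beta_iL,\qquad a_f=\alpha_f\sqrt L,\qquad a_i=\alpha_i\sqrt L,\qquad a_o=a_o(L)\to\infty .\tag{2}
$$

The constants $\beta_f,\beta_i,\alpha_i,a_h>0$ and $\alpha_f\ge0$ are fixed. The output gain may diverge at any rate, and $a_h$ may be arbitrarily small. The initial state is independent of the weights:

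$$
\mathbf c_0\sim\mathcal N(0,K^2I_N),\qquad \mathbf h_0=\phi(\mathbf c_0).\tag{3}
$$

**Notation.** On $\mathbb R^N$ we use the normalized inner product $\langle\mathbf u,\mathbf v\rangle=N^{-1}\sum_ju_jv_j$ and its norm $\|\cdot\|$. On $\mathbb R^d$ we use the ordinary $x\cdot x'$ and $|x|$. The letter $Z$ denotes a standard normal variable. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$ unless stated otherwise.

A statement about the network holds **with high probability** if, for every sufficiently large $L$, there is a $\gamma>0$ such that it holds with probability at least $1-e^{-\gamma N}$ for all sufficiently large $N$. The same $\gamma$ sets the time horizon $\gamma N$.

## 4 Dynamical theory for the LSTM

### 4.1 Mean-field theory for the LSTM

Fix vectors $x_0,\dots,x_T$ in the unit ball of $\mathbb R^d$. Let $g_f,g_i,g_o,g_h$ be standard Gaussian vectors in $\mathbb R^d$ and let $c_0\sim\mathcal N(0,K^2)$, all independent. The **single-neuron process** driven by $(x_t)$ is the scalar version of (1) and (3), with $a_k\,g_k\cdot x_{t-1}$ in place of $U_k\mathbf h_{t-1}$. Its cell state is

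$$
c_t=W_{0,t}\,c_0+\sum_{s=1}^tW_{s,t}\,i_s\,\phi(y_s),\qquad W_{s,t}=\prod_{u=s+1}^tf_u .\tag{4}
$$

We write $m_t=\mathbb E\,\phi(c_t)^2$ for its saturation level. The driving sequence is **consistent** if

$$
|x_s\cdot x_t-\mathbb E[h_sh_t]|\le 1/L\qquad\text{for all }s,t\le T.\tag{5}
$$

With zero on the right side, (5) is the usual dynamical mean-field equation.

**Proposition 1 (Consistency).** *With high probability, $(\mathbf h_t)_{t\le\gamma N}$ has the same Gram matrix as a consistent sequence.*

The proof is in Appendix A. Our single-neuron estimates hold for every consistent sequence, so we never assume that the dynamics reaches a steady state.

### 4.2 Fixed points of the LSTM

With probability at least $1-4e^{-N/2}$, all four matrices satisfy $\|U_k\|_{\rm op}\le3a_k$. The next result is deterministic on this event and does not need the scaling (2).

**Theorem 2 (A single fixed point).** *Suppose that $\|U_k\|_{\rm op}\le3a_k$ for all $k$, that $b_f\ge0$, and that $b:=-b_i-b_f>0$. If an integer $p\ge1$ satisfies*

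$$
\frac{144\,p\,(a_i^2+a_f^2)}{b^2}+36\,a_h^2e^{-b}<1,\tag{6}
$$

*then the origin is linearly stable and is the only periodic orbit of period at most $p$.*

*Proof.* Let $B(\mathbf h)$ be the set of neurons $j$ with $|(U_i\mathbf h)_j|>b/4$ or $|(U_f\mathbf h)_j|>b/4$. By Markov's inequality,

$$
|B(\mathbf h)|/N\le144(a_i^2+a_f^2)\|\mathbf h\|^2/b^2 .
$$

Outside $B(\mathbf h)$, the gates computed from $\mathbf h$ obey

$$
i\le\iota:=e^{b_i+b/4},\qquad 1-f\ge q:=\tfrac12e^{-b_f-b/4},\qquad \iota/q=2e^{-b/2}.\tag{7}
$$

Take an orbit of period at most $p$. Let $r=\max_t\|\mathbf h_t\|$ and $B=\bigcup_tB(\mathbf h_t)$. For $j\notin B$, periodicity gives $|c_{t,j}|\le\iota\sum_{n\ge0}(1-q)^n|y_{t-n,j}|$. The restriction of $\mathbf c_t$ to these neurons therefore has norm at most $3a_hr\iota/q$.

Since $|h_{t,j}|\le\min(1,|c_{t,j}|)$, we find that $r^2$ is at most $r^2$ times the left side of (6). Hence $r=0$, and then $\mathbf c_t=0$.

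The nonzero eigenvalues of the Jacobian at the origin are those of $\sigma(b_f)I+\frac12\sigma(b_i)U_h$. This matrix has norm less than one, because $\sigma(b_i)\le2e^{-b}(1-\sigma(b_f))$ and (6) implies $3a_he^{-b}<1$. ∎

In the regime (2) with $\beta_i>\beta_f$, condition (6) holds for all periods up to a constant multiple of $L$.

### 4.3 Shaping of dynamics by the three gates

#### 4.3.1 The *output* gate generates fluctuations of a universal size

Suppose the cells are saturated and change slowly. A switch-like output gate exposes half of them, so $\|\mathbf h_t\|^2\approx1/2$. If two hidden states have correlation $\varrho$, their successors have correlation close to

$$
\Gamma(\varrho)=1-\pi^{-1}\arccos\varrho .
$$

This map has an attracting fixed point $\varrho_*=1-2\Delta_*$, where $\Delta_*$ is the smallest positive solution of

$$
\Delta_*=\sin^2(\pi\Delta_*),\qquad \Delta_*\approx0.105 .\tag{8}
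$$

Successive hidden states thus lie near the vertices of a regular simplex of squared radius $\Delta_*$. Lemma 9 makes this precise.

#### 4.3.2 The *input* gate sustains chaos through rare openings

Along such a simplex, the argument of gate $k$ fluctuates with variance $a_k^2\Delta_*$. The time averages of $i_t$ and $1-f_t$ are dominated by rare large fluctuations. For $k\in\{i,f\}$, define

$$
R_k(\Delta)=\max_{0\le\lambda\le1}\Big(\lambda\beta_k-\tfrac12\lambda^2\alpha_k^2\Delta\Big)=
\begin{cases}\beta_k-\frac12\alpha_k^2\Delta,&\alpha_k^2\Delta\le\beta_k,\\[4pt] \beta_k^2/(2\alpha_k^2\Delta),&\alpha_k^2\Delta\ge\beta_k.\end{cases}\tag{9}
$$

We call $R_i^*=R_i(\Delta_*)$ the **write exponent** and $R_f^*=R_f(\Delta_*)$ the **erase exponent**.

To measure chaos, fix any deterministic $\delta\mathbf h_0\ne0$ and set $\delta\mathbf c_0=0$. Let $(\delta\mathbf c_t,\delta\mathbf h_t)$ evolve under the linearization of (1) along the trajectory.

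**Theorem 3 (Sustained chaos).** *Assume (2), (3) and $R_i^*<R_f^*$. Let $0<\varepsilon\le1/20$, and let $K$ be a sufficiently large constant. With high probability, the following hold for all $1\le t\le\gamma N$.*

*(a) The network stays active and never returns close to an earlier state:*

$$
\big|\|\mathbf h_t\|^2-\tfrac12\big|\le\varepsilon,\qquad \|\mathbf h_t-\mathbf h_s\|^2\ge2\Delta_*-\varepsilon\quad\text{for all }s<t .
$$

*(b) The perturbation grows at every step:*

$$
\frac{a_o}{20}\le\frac{\|\delta\mathbf h_t\|^2}{\|\delta\mathbf h_{t-1}\|^2}\le\frac{a_o}{9}.
$$

We use the word *chaos* for properties (a) and (b). The exponential growth rate of the perturbation is $\frac12\log a_o+O(1)$ over the whole interval.

Comparing the two rates is not enough to prove the theorem. The written values have both signs and are correlated over long times, so they could cancel. Lemma 11 rules this out without any assumption on the signs of the correlations.

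#### 4.3.3 The *forget* gate sets the memory time

Let $\overline W_{s,t}$ be the average over neurons of $\mathbf f_{s+1}\odot\cdots\odot\mathbf f_t$. It is the fraction of the cell content that the forget gate carries from time $s$ to time $t$.

**Theorem 4 (Memory time).** *Under the assumptions of Theorem 3, the following hold with high probability for all $t$ with $e^{(R_f^*+\varepsilon)L}\le t\le\gamma N$.*

*(a) If $n\le e^{(R_f^*-\varepsilon)L}$, then $\overline W_{t-n,t}\ge1-\varepsilon$ and $\|\phi(\mathbf c_t)-\phi(\mathbf c_{t-n})\|\le\varepsilon$.*

*(b) If $e^{(R_f^*+\varepsilon)L}\le n\le t$, then $\overline W_{t-n,t}\le\varepsilon$.*

Slow modes therefore survive in the nonlinear dynamics, alongside fast chaos. Their time scale cannot be read from the typical gate values. At any instant, all but a vanishing fraction of the neurons have $1-f=e^{-(\beta_f+o(1))L}$, which suggests a memory time $e^{\beta_fL}$. Whenever $\alpha_f>0$, the true memory time is exponentially shorter, and its exponent decreases with $\alpha_f$.

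Theorems 3 and 4 are proved in Appendix C.

### 4.4 Phase diagram for the LSTM

When $\beta_i>\beta_f$, the condition of Theorem 3 is sharp.

**Theorem 5 (Extinction).** *Assume (2), (3), $\beta_i>\beta_f$ and $R_i^*>R_f^*$. For every fixed $K>0$, with high probability $(\mathbf c_t,\mathbf h_t)\to0$ as $t\to\infty$.*

The proof is in Appendix D. Solving $R_i^*=R_f^*$ for $\alpha_i$ and combining Theorems 2, 3 and 5 gives the phase diagram.

**Corollary 6 (Transition to hidden chaos).** *Assume (2) and (3), with $\beta_i>\beta_f$ and $K$ a sufficiently large constant. Define*

$$
\alpha_c^2=\begin{cases}2(\beta_i-R_f^*)/\Delta_*,&\beta_i\le2R_f^*,\\[4pt] \beta_i^2/(2\Delta_*R_f^*),&\beta_i\ge2R_f^*.\end{cases}\tag{10}
$$

*With high probability, the network behaves as follows.*

| Input gain | Fixed points | Trajectory from (3) |
|---|---|---|
| $\alpha_i<\alpha_c$ | only the origin, which is stable | converges to the origin |
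| $\alpha_i>\alpha_c$ | only the origin, which is stable | chaotic for at least $\gamma N$ steps |

For example, $\beta_f=1$, $\beta_i=3/2$ and $\alpha_f=0$ give $\alpha_c=\Delta_*^{-1/2}\approx3.08$. The boundary does not depend on $a_h$.

The onset of chaos and the appearance of fixed points occur on different scales. Chaos begins at $a_i\approx\alpha_c\sqrt L$. By Theorem 2, there is no second fixed point as long as $a_i\le(\beta_i-\beta_f)L/13$.

## 5 Comparison with the GRU

The GRU uses a single gate both to write and to erase. In its mean-field theory (Can et al., 2020), with zero candidate bias and $|h_0|\le1$,

$$
h_t=z_th_{t-1}+(1-z_t)\phi(y_t),
$$

where the processes $(z_t)$ and $(y_t)$ are independent. Put $C_t=\mathbb Eh_t^2$. Then $z_t$ has the law of $\sigma(a_z\sqrt{C_{t-1}}Z+b_z)$, and $\mathbb E\phi(y_t)^2=\Phi(C_{t-1})$, where

$$
\Phi(C)=\mathbb E\,\phi\Big(a_hZ\sqrt{C\,\mathbb E\,\sigma(a_r\sqrt CZ+b_r)^2}\Big)^2 .
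$$

Mean-field fixed points solve $C=\Phi(C)$. Can et al. showed that the steady-state variance is bounded by that of $\phi(y)$. Their bound has a time-dependent version.

**Proposition 7 (No hidden activity in the mean-field GRU).** *If $C=\Phi(C)$ has no solution in $(0,1]$, then $C_t\to0$, for all $a_z$ and $b_z$.*

*Proof.* Since $\Phi$ is continuous and $\Phi(1)<1$, we have $\Phi(C)<C$ on $(0,1]$. The state $h_t$ is a convex combination of $h_{t-n}$ and the last $n$ values of $\phi(y)$, with weights independent of $(y_s)$. The inequalities of Jensen and Hölder give

$$
C_t\le\mathbb E\,\sigma(b_z+a_z|Z|)^n+\max_{t-n\le s<t}\Phi(C_s).
$$

Let $t\to\infty$ and then $n\to\infty$. The number $\bar C=\limsup C_t$ satisfies $\bar C\le\max_{[0,\bar C]}\Phi$, which forces $\bar C=0$. ∎

At the mean-field level, then, a GRU needs nonzero fixed points in order to stay active. The LSTM escapes this constraint because its input and forget gates can fluctuate separately.

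## 6 Discussion: open questions and relation to training

In the long-memory regime, each LSTM gate has a definite role in the nonlinear dynamics. The output gate produces chaos, the input gate turns that chaos into writes, and the forget gate sets the memory time. Fixed points depend on the typical values of the gates, with exponents $\beta_k$. Trajectories depend on their time averages, with exponents $R_k^*$. Hidden chaos occurs when the typical values favor erasing and the averages favor writing.

This matters for initialization and for interpretation. In the hidden phase, an exhaustive search for fixed points would find one stable state, and the Jacobian there would predict vanishing gradients. Along the actual trajectory, $\|\partial\mathbf h_t/\partial\mathbf h_0\|_{\rm op}\ge(a_o/20)^{t/2}$ for all $t\le\gamma N$. We have not studied whether training reaches this regime.

Several questions remain. Our results are asymptotic in $L$, and we give no useful value of $\gamma$. We do not claim that chaos lasts forever at fixed $N$; it may be a very long transient. We also leave open the region where $\beta_i<\beta_f$ and $R_i^*>R_f^*$. There writing wins at low activity and erasing wins at high activity. We conjecture that the network tunes itself to the saturation level $m$ at which $R_i(m\Delta_*)=R_f(m\Delta_*)$.

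## Appendix A. Mean-field theory: proof of Proposition 1

**Gaussian conditioning.** Let $T=\lfloor\gamma N\rfloor$ and $d=2T+2$. Write $U_k=a_kG_k/\sqrt N$, where $G_k$ has standard Gaussian entries. Apply the Gram–Schmidt procedure to $\mathbf h_0,\delta\mathbf h_0,\dots,\mathbf h_T,\delta\mathbf h_T$. When a vector adds no new direction, use the first coordinate vector outside the current span instead. This gives Euclidean orthonormal vectors $e_1,\dots,e_d$, with span $V$.

Each $e_r$ is determined by $\mathbf c_0$ and the vectors $G_ke_{r'}$ with $r'<r$. Given these, the matrices $G_k$ are still independent and standard Gaussian on the orthogonal complement of $e_1,\dots,e_{r-1}$. Hence all the $G_ke_r$ are independent standard Gaussian vectors, independent of $\mathbf c_0$.

Put $g_{k,j}=((G_ke_r)_j)_{r\le d}$. The samples $\omega_j=(c_{0,j},g_{f,j},g_{i,j},g_{o,j},g_{h,j})$ are then i.i.d., with the law described in Section 4.1. For $\mathbf v\in V$, let $v\in\mathbb R^d$ be the coordinate vector of $\mathbf v/\sqrt N$. Then

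$$
|v|=\|\mathbf v\|,\qquad (U_k\mathbf v)_j=a_k\,g_{k,j}\cdot v .
$$

Let $x_t$ correspond to $\mathbf h_t$. Neuron $j$ is exactly the single-neuron process driven by $(x_t)$, evaluated at $\omega_j$.

Write $\hat{\mathbb E}$ for the average over the $\omega_j$, and $\mathbb E$ for the expectation over a fresh sample with the driving sequence held fixed. Because $(x_t)$ depends on the samples, we need a law of large numbers that is uniform over driving sequences.

**Lemma 8 (Transfer).** *Fix $L$, $K$, $\epsilon>0$ and a Lipschitz function $\Psi$ on $\mathbb R^p\times[-1,1]^{p'}$. Evaluate it at*

$$
\big(g_{k_1}\cdot v_1,\dots,g_{k_p}\cdot v_p,\ \phi(c_{t_1}),\dots,\phi(c_{t_{p'}})\big).
$$

*There is a $c>0$ such that, for small $\gamma$ and large $N$, with probability at least $1-e^{-cN}$,*

$$
\big|(\hat{\mathbb E}\Psi^2)^{1/2}-(\mathbb E\Psi^2)^{1/2}\big|\le\epsilon
$$

*simultaneously for all times, all $v_1,\dots,v_p$ in the unit ball, and all driving sequences in the unit ball.*

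*Proof.* First let $\Psi$ be a Lipschitz function of $c_0$ and the fields $g_{k_l}\cdot v_l$ only. For fixed $v_l$, the variable $(\hat{\mathbb E}\Psi^2)^{1/2}$ is a $C/\sqrt N$-Lipschitz function of standard Gaussians, and its mean square is $\mathbb E\Psi^2$. Gaussian concentration bounds the probability of a deviation $\epsilon/2$ by $2e^{-c'N}$, with $c'$ independent of $\gamma$.

Outside an event of probability $4e^{-N/2}$, the four $N\times d$ matrices with rows $g_{k,j}$ have norm at most $3\sqrt N$. Both root mean squares are then $C$-Lipschitz in the $v_l$. A union bound over a net of size $(C/\epsilon)^{pd}$ proves this case, if $\gamma$ is small.

For the general case we truncate (4). Let $\mathbb P'$ be either the empirical law or the true law. Under both, the second moment of $g_f\cdot x$ is at most $9$ for $|x|\le1$. By the first case, we may also assume that the second moment of $c_0$ is at most $4K^2$.

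Suppose $2^r\le t$. By Markov's inequality, the event that more than half of the last $2^r$ forget gates have $a_fg_f\cdot x_{u-1}>r/2$ has $\mathbb P'$-probability at most $72a_f^2/r^2$. Off this event,

$$
W_{t-2^r,t}\le\pi_r:=\exp\big(-2^{r-1}\sigma(-b_f-r/2)\big).
$$

Since $2e^{-1/2}>1$, the series $\sum_r2^r\pi_r$ converges.

Clip $c_0$ at $\pm K'$, with $K'\ge1$, and remove from (4) all terms with at least $2^{r_0}$ forget factors. This changes $c_t$ by at most $K'\sum_{r\ge r_0}2^r\pi_r$, outside an event of $\mathbb P'$-probability at most

$$
4K^2/K'^2+72a_f^2\sum_{r\ge r_0}r^{-2}.
$$

Taking $K'$ and then $r_0$ large makes the change in $\phi(c_t)$ arbitrarily small in $L^2(\mathbb P')$, uniformly in $t$ and in the driving sequence. The truncated variable is one of finitely many Lipschitz functions of $c_0$ and at most $3\cdot2^{r_0}$ fields. The first case now applies. ∎

Applying the lemma to $\Psi+1$ and $\Psi-1$ shows that means of bounded Lipschitz functions transfer as well. The choice $\Psi=h_sh_t$ gives (5) and proves Proposition 1.

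Below we use Lemma 8 for finitely many functions at each $L$. The functions and the accuracy may depend on $L$. We also work on the event $\|U_k\|_{\rm op}\le3a_k$.

## Appendix B. Three estimates for a single neuron

All error terms in this appendix are uniform in the dimension, in the vectors involved and in time.

### B.1 Geometry of the trajectory

**Lemma 9 (Simplex geometry).** *Given $\mu,\epsilon>0$, there are an integer $n_0$ and an $\epsilon_1\in(0,\epsilon]$ with the following property for large $L$. Let a consistent sequence satisfy $m_u\ge\mu$ for all $u\le t$. Then:*

*(a) $\big||x_u|^2-m_u/2\big|\le\epsilon$ for $1\le u\le t$.*

*(b) $|x_u-x_s|^2\ge2\Delta_*\min(m_u,m_s)-\epsilon$ for $s<u\le t$.*

*(c) Let $J\subset[0,t]$ be an interval with $\|\phi(c_u)-\phi(c_s)\|_{L^2}\le\epsilon_1$ for all $u,s\in J$. Let $J^\circ$ be $J$ without its first $n_0$ elements. Then $|x_u-x_s|^2\le2\Delta_*m_u+\epsilon$ for all $u,s\in J^\circ$.*

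*Proof.* With $\varrho=\cos\vartheta$, we have $\Gamma(\varrho)-\varrho=1-\cos\vartheta-\vartheta/\pi$. This function of $\vartheta$ vanishes at $0$ with negative slope and is strictly convex on $[0,\pi/2]$. It is positive at $\pi/4$ and on $[\pi/2,\pi]$. It therefore has one root in $(0,\pi]$, namely $2\pi\Delta_*$, and this root is less than $\pi/4$. Thus $\varrho_*>1/\sqrt2$, and $\Gamma(\varrho)-\varrho$ is positive on $[-1,\varrho_*)$ and negative on $(\varrho_*,1)$.

The cell process is independent of $g_o$, and $\mathbb Eo_u=1/2$. By (5), $|x_u|^2\ge\mu/4-1/L$ for $u\le t$. Since $a_o\to\infty$, the gate $o_u$ is within $o(1)$ of $\mathbf 1\{g_o\cdot x_{u-1}>0\}$ in $L^2$. This proves (a).

Let $\varrho_{us}=x_u\cdot x_s/(|x_u||x_s|)$ and $\kappa_{us}=\mathbb E[\phi(c_u)\phi(c_s)]/\sqrt{m_um_s}\in[-1,1]$. Two centered Gaussians with correlation $\varrho$ are both positive with probability $\Gamma(\varrho)/2$. Hence, for $u,s\ge1$,

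$$
\varrho_{us}=\kappa_{us}\,\Gamma(\varrho_{u-1,s-1})+o(1),\qquad \varrho_{u0}=\kappa_{u0}/\sqrt2+o(1).\tag{11}
$$

Fix a small $\xi>0$. The map $\Gamma$ is nonnegative and increasing, and $\Gamma(\varrho_*+\xi)<\varrho_*+\xi$ strictly. Induction on $s$ in (11) gives $\varrho_{us}\le\varrho_*+\xi$ for all $s<u\le t$. Part (b) follows from (a), from $|x_0|^2=m_0+o(1)$, and from

$$
|x_u-x_s|^2=(|x_u|-|x_s|)^2+2|x_u||x_s|(1-\varrho_{us}).\tag{12}
$$

For (c), choose $n_0$ so that the $n_0$-th iterate of $\Gamma$ at $-1$ exceeds $\varrho_*-\xi$. On $J$ we have $\kappa_{us}\ge1-\epsilon_1^2/(2\mu)$ and $|m_u-m_s|\le2\epsilon_1$. Iterate (11) $n_0$ times. If $\epsilon_1$ is small and $L$ is large, uniform continuity of $\Gamma$ gives $\varrho_{us}\ge\varrho_*-2\xi$ on $J^\circ$. Now use (12). ∎

We use (c) together with Jung's theorem: a Euclidean set of squared diameter at most $2\Delta$ lies in a ball of radius $\sqrt\Delta$ centered in its convex hull. If $(x_u)_{u\in J^\circ}$ has squared diameter at most $2\Delta$, then $n_0+1$ such balls cover $(x_u)_{u\in J}$.

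### B.2 Sums of gate values

Let $g$ be a standard Gaussian vector and put $\zeta_x=\alpha\sqrt L\,g\cdot x-\beta L$. Let $R$ be given by (9) with parameters $\alpha\ge0$ and $\beta>0$. Both $i_{t+1}$ and $1-f_{t+1}$ have the form $\sigma(\zeta_{x_t})$, with $g=g_i$ and $g=-g_f$ respectively.

**Lemma 10 (Write and erase rates).** *Fix $\eta,C>0$ and $\tau\ge0$. Let $S$ be a family of $n$ vectors in the unit ball. Each bound below holds with probability $1-o(1)$, uniformly for $\Delta$ in a compact subset of $(0,\infty)$.*

*(a) If $S$ is covered by $Ce^{\tau L}$ balls of radius $\sqrt\Delta$ with centers in the unit ball, then*

$$
\sum_{x\in S}\sigma(\zeta_x)\le n\,e^{-(R(\Delta)-\alpha\sqrt{2\tau}-\eta)L}.
$$

*(b) If distinct members of $S$ have squared distance at least $2\Delta$, and $n\ge e^{R(\Delta)L}$, then*

$$
\sum_{x\in S}\sigma(\zeta_x)\ge\sum_{x\in S}\sigma'(\zeta_x)\ge n\,e^{-(R(\Delta)+\eta)L}.
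$$

*Proof.* The case $\alpha=0$ is immediate, so let $\alpha>0$.

(a) We have $\sigma(u)\le e^{\lambda u}$ for $0\le\lambda\le1$. Therefore

$$
\mathbb E\,\sigma(\zeta_v)\le e^{-R(\Delta)L}\qquad\text{whenever }|v|^2\le\Delta.\tag{13}
$$

If $x$ lies in the ball with center $z$, then $\sigma(\zeta_x)\le\exp(\alpha\sqrt L\,(g\cdot z)_+)\,\sigma(\zeta_{x-z})$. By a union bound, with probability $1-o(1)$ every prefactor is at most $e^{(\alpha\sqrt{2\tau}+\eta/2)L}$. Apply (13) and Markov's inequality to the remaining sum.

(b) Let $u=\min(\alpha^2\Delta,\beta)$, so that $R(\Delta)=u^2/(2\alpha^2\Delta)+\beta-u$. Put $n_1=\lceil\exp(u^2L/(2\alpha^2\Delta))\rceil\le n$, and select at least $n/(2n_1)$ disjoint groups of size $n_1$. Compare each group with independent $\mathcal N(0,\Delta)$ variables. The Sudakov–Fernique inequality gives

$$
\mathbb E\max_{x\in\text{group}}g\cdot x\ge(1-o(1))\,u\sqrt L/\alpha .
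$$

Fix $0<\xi<\min(u,\eta/3)$, and add the members of a group one at a time. The expected maximum starts at zero and rises by at most $2$ at each step. For some subgroup it is therefore within $2$ of $(u-\xi)\sqrt L/\alpha$. The maximum has variance at most one. So, with probability $1-O(1/L)$, the group contains a point with

$$
(u-2\xi-\beta)L\le\zeta_x\le(u-\beta)L\le0 .
$$

At this point $\sigma'(\zeta_x)\ge e^{\zeta_x}/4$. By Markov's inequality, with probability $1-o(1)$ at least half of the groups contain such a point. The sum is then at least $n\,e^{-(\beta-u+2\xi)L}/(16n_1)$, which proves (b). ∎

### B.3 Writes do not cancel

**Lemma 11 (Anticoncentration).** *Fix $C,\eta>0$. Let $n\le e^{CL}$, $|v_s|\le1$, $w_s\in[0,1]$ and $A\in\mathbb R$. Put $\zeta_s=a_ig_i\cdot v_s+b_i$ and $y_s=a_hg_h\cdot v_s$, and define*

$$
F=A+\sum_{s=1}^nw_s\sigma(\zeta_s)\phi(y_s),\qquad H=\sum_{s=1}^nw_s\sigma'(\zeta_s)\phi'(y_s)\,v_sv_s^{\mathsf T}.
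$$

*Then $|F|+1\ge e^{-\eta L}\|H\|_{\rm F}$ with probability $1-o(1)$, uniformly in these data. Here $\|\cdot\|_{\rm F}$ is the Frobenius norm.*

The terms of $F$ have both signs. Its mixed derivative in $(g_i,g_h)$ is $a_ia_hH$, whose terms are positive semidefinite and cannot cancel.

*Proof.* We use Lemma 9 of Kane (2014). For a nonzero polynomial $P$ of degree $D$ and independent standard Gaussian vectors $X,Y$, it states that

$$
\mathbb P\big(|P(X)|\le\xi\,|Y\cdot\nabla P(X)|\big)\le C_0D^2\xi,\tag{14}
$$

where $C_0$ is an absolute constant.

The functions $\sigma$ and $\phi$ are analytic and bounded on $|\operatorname{Im}z|\le1$. Their Chebyshev coefficients on $[-L^2,L^2]$ therefore decay like $(1+L^{-2})^{-r}$ in the degree $r$. Truncating at degree $\lceil L^5\rceil$ approximates both functions, and their first derivatives, within $e^{-L^2}$ on this interval.

With probability $1-o(1)$, all the $\zeta_s$ and $y_s$ lie in the interval. Replacing $\sigma$ and $\phi$ by these polynomials then gives $\tilde F$ and $\tilde H$ with $|F-\tilde F|+\|H-\tilde H\|_{\rm F}=o(1)$.

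Let $\xi=e^{-\eta L/4}$, and let $Y,Y'$ be new independent standard Gaussian vectors. Apply (14) to $\tilde F$ as a polynomial in $g_h$. Apply it again to $Y'\cdot\nabla_{g_h}\tilde F$ as a polynomial in $g_i$. Outside an event of probability $O(L^{10}\xi)$,

$$
|\tilde F|\ge\xi\,|Y'\cdot\nabla_{g_h}\tilde F|\ge\xi^2a_ia_h\,|Y^{\mathsf T}\tilde HY'| .
$$

If either polynomial vanishes identically, the corresponding inequality is trivial.

For a matrix $Q$ with $\|Q\|_{\rm F}=1$ and singular values $\lambda_j$,

$$
\mathbb E\exp\big(-|QY'|^2/(2\xi)\big)=\prod_j(1+\lambda_j^2/\xi)^{-1/2}\le\sqrt\xi .
$$

Thus $|QY'|\ge\sqrt\xi$ except with probability $O(\sqrt\xi)$. Conditioning on $Y'$ gives $|Y^{\mathsf T}QY'|\ge\xi$ except with probability $O(\sqrt\xi)$. Hence $|\tilde F|\ge\xi^3a_ia_h\|\tilde H\|_{\rm F}\ge e^{-\eta L}\|\tilde H\|_{\rm F}$ with probability $1-o(1)$. ∎

## Appendix C. LSTM: proof of Theorems 3 and 4

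### C.1 The cells stay saturated

We work with an arbitrary consistent sequence and choose constants in the following order.

1. Put $\delta=R_f^*-R_i^*$ and $\epsilon_0=\frac12\min(\delta,\varepsilon)$.
2. Take $0<\tau<R_i^*$ with $2\tau+2\alpha_f\sqrt\tau<\epsilon_0$, and put $\eta=\tau/30$.
3. Take $0<\epsilon\le\varepsilon/10$ so that $|R_k(\Delta)-R_k^*|\le\eta$ whenever $|\Delta-\Delta_*|\le\epsilon$.
4. Let $n_0$ and $\epsilon_1$ be given by Lemma 9 with $\mu=1/2$. Put $\epsilon_2=\epsilon_1^2/10$, and let $K\ge4/\epsilon_2^2$.

For $\theta\ge0$, call a time $t$ **$\theta$-good** if

$$
\mathbb P\big(|c_t|<e^{\theta L}/\epsilon_2\big)\le\epsilon_2 .
$$

At such a time, $m_t\ge1-2\epsilon_2$. If all times before $t$ are $0$-good, Lemma 9(b) shows that $x_0,\dots,x_{t-1}$ have pairwise squared distances at least $2(\Delta_*-\epsilon)$.

**Lemma 12 (Amplification).** *Fix $\theta\in[0,\delta-\epsilon_0]$, and put*

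$$
\ell=\lfloor e^{(R_i^*+\theta-3\eta)L}\rfloor,\qquad n=\lceil e^{(R_i^*+\theta+\tau)L}\rceil .
$$

*Suppose that all times before $t$ are $0$-good and that all times in $[t_0,t)$ are $\theta$-good. Then, for large $L$:*

*(a) $\|\phi(c_u)-\phi(c_s)\|_{L^2}\le\epsilon_1$ whenever $t_0\le s\le u\le t$ and $u-s\le\ell$.*

*(b) $W_{\max(t_0,t-n),\,t}=1-o(1)$ with probability $1-o(1)$.*

*(c) If $t\ge t_0+n$, then $t$ is $(\theta+\tau/4)$-good.*

*Proof.* (a) We use induction on $u$, and may assume $s<u$. By the induction hypothesis, Lemma 9(c) applies to $[s,u-1]$. The vectors $x_s,\dots,x_{u-1}$ are therefore covered by $n_0+1$ balls of radius $\sqrt{\Delta_*+\epsilon}$. Lemma 10(a) gives, with probability $1-o(1)$,

$$
\sum_{v=s+1}^ui_v\le\ell e^{-(R_i^*-2\eta)L}\le e^{(\theta-\eta)L},\qquad
\sum_{v=s+1}^u(1-f_v)\le\ell e^{-(R_f^*-2\eta)L}\le e^{-\eta L}.
$$

If also $|c_s|\ge e^{\theta L}/\epsilon_2$, then $c_u$ has the sign of $c_s$ and $|c_u|\ge1/(2\epsilon_2)$. Consequently

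$$
\|\phi(c_u)-\phi(c_s)\|_{L^2}^2\le4\epsilon_2+\big(1-\phi(1/(2\epsilon_2))\big)^2+o(1)\le\epsilon_1^2 .
$$

(b) Divide $[\max(t_0,t-n),t-1]$ into $D\le\lceil n/\ell\rceil\le e^{(\tau+4\eta)L}$ consecutive blocks of length at most $\ell$. By (a), the corresponding vectors are covered by $(n_0+1)e^{2\tau L}$ balls of radius $\sqrt{\Delta_*+\epsilon}$. By Lemma 10(a), with probability $1-o(1)$ the sum of the values $1-f$ that they drive is at most

$$
n\,e^{-(R_f^*-2\alpha_f\sqrt\tau-2\eta)L}\le2e^{-(\epsilon_0-2\tau-2\alpha_f\sqrt\tau)L}=o(1).
$$

(c) We first discard the remote past. Put $\bar f=\sigma(b_f+a_f|Z|)$. Hölder's inequality gives $\mathbb EW_{t-r,t}\le\mathbb E\bar f^{\,r}$, and so

$$
\mathbb E\sum_{P\le r\le t}W_{t-r,t}\le P^{-1}\,\mathbb E(1-\bar f)^{-2}\le P^{-1}e^{O(L)} .
$$

Take $P=\lfloor e^{CL}\rfloor\ge n$, with $C$ a large constant. With probability $1-o(1)$, the writes in (4) with $t-s\ge P$ contribute at most one.

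Condition on $g_f$ and $c_0$, and apply Lemma 11 to the remaining terms. With probability $1-o(1)$,

$$
|c_t|+2\ge e^{-\eta L}\|H\|_{\rm F},\qquad H=\sum_{s=\max(0,t-P)}^{t-1}p_s\,x_sx_s^{\mathsf T},\tag{15}
$$

where $p_s=W_{s+1,t}\,\sigma'(a_ig_i\cdot x_s+b_i)\,\phi'(a_hg_h\cdot x_s)\ge0$.

Let $I$ be the union of the sets $J^\circ$ over the blocks $J$ from (b). Since $\ell\to\infty$, we have $|I|\ge n/2$. The following three bounds hold with probability $1-o(1)$.

- By (b), $W_{s+1,t}\ge1/2$ for all $s\in I$.
- By a union bound and $\phi'(y)\ge e^{-2|y|}$, we have $\phi'(a_hg_h\cdot x_s)\ge e^{-O(\sqrt L)}$ for all $s\in I$.
- By Lemma 10(b), $\sum_{s\in I}\sigma'(a_ig_i\cdot x_s+b_i)\ge\frac n2e^{-(R_i^*+2\eta)L}$.

Together they give $\sum_{s\in I}p_s\ge e^{(\theta+\tau-3\eta)L}$.

For $u,s$ in the same $J^\circ$, parts (a) and (c) of Lemma 9 give $x_u\cdot x_s\ge\frac12-\Delta_*-3\epsilon\ge\frac14$. By the Cauchy–Schwarz inequality,

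$$
\|H\|_{\rm F}^2=\sum_{u,s}p_up_s(x_u\cdot x_s)^2\ge\frac1{16}\sum_J\Big(\sum_{s\in J^\circ}p_s\Big)^2\ge\frac1{16D}\Big(\sum_{s\in I}p_s\Big)^2 .
$$

Substituting into (15) yields $|c_t|+2\ge\frac14e^{(\theta+\tau/2-6\eta)L}$ with probability $1-o(1)$. Since $\tau/2-6\eta>\tau/4$, part (c) follows. ∎

**Proof of Theorem 3(a).** We show by induction that every time is $0$-good. This holds at $t=0$ by the choice of $K$. For the inductive step, use Lemma 12 with $\theta=t_0=0$.

If $t\ge n$, apply part (c). If $t<n$, part (b) gives $W_{0,t}\ge1/2$ with probability $1-o(1)$. In (4), $c_0$ is independent of all the other variables. The bound on its density gives

$$
\mathbb P(|c_t|<1/\epsilon_2)\le\frac2{\epsilon_2K}+o(1)\le\epsilon_2 .
$$

Thus $m_t\ge1-2\epsilon_2$ for all $t$. Proposition 1 and parts (a) and (b) of Lemma 9 complete the proof. ∎

### C.2 Proof of Theorem 4

By Lemma 12(c), if all times from $t_0$ on are $\theta$-good, then all times from $t_0+n$ on are $(\theta+\tau/4)$-good. Here $n\le e^{R_f^*L}$. After a bounded number of rounds, all times beyond $O(e^{R_f^*L})$ are $(\delta-\epsilon_0)$-good.

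For $\theta=\delta-\epsilon_0$, both $\ell$ and $n$ exceed $e^{(R_f^*-\varepsilon)L}$. Let $t\ge e^{(R_f^*+\varepsilon)L}$. Parts (a) and (b) of Lemma 12 give

$$
\|\phi(c_t)-\phi(c_{t-r})\|_{L^2}\le\varepsilon/10,\qquad \mathbb EW_{t-r,t}=1-o(1)\qquad\text{for }r\le e^{(R_f^*-\varepsilon)L}.
$$

Now take $r=\lceil e^{(R_f^*+\varepsilon)L}\rceil$. By Lemma 10(b), with probability $1-o(1)$,

$$
\sum_{u=t-r+1}^t(1-f_u)\ge e^{(\varepsilon-2\eta)L}.
$$

Hence $\mathbb EW_{t-r,t}=o(1)$.

Lemma 8 transfers these estimates to the network. Since $W_{t-r,t}$ is monotone in $r$, it only needs to be transferred at the two extreme values of $r$. At each of them it is a fixed Lipschitz function of finitely many fields. ∎

### C.3 Proof of Theorem 3(b)

We prove the growth bounds by induction on $t$, together with the cone condition

$$
|\langle\delta\mathbf h_t,\mathbf h_t\rangle|\le\|\delta\mathbf h_t\|/10.\tag{16}
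$$

At $t=0$, Hoeffding's inequality gives (16) with probability at least $1-2e^{-N/200}$.

Assume both statements before time $t$, and rescale so that $\|\delta\mathbf h_{t-1}\|=1$. For large $L$ we then have $\|\delta\mathbf h_{s-1}\|\le2^{-(t-s)}$ for $1\le s\le t$. With products taken coordinatewise, differentiating (1) gives

$$
\delta\mathbf h_t=\mathbf w+\mathbf o_t\,\phi'(\mathbf c_t)\,\delta\mathbf c_t,\qquad
\mathbf w=\sigma'(U_o\mathbf h_{t-1})\,\phi(\mathbf c_t)\,U_o\delta\mathbf h_{t-1}.
$$

**The cell term is negligible.** In each coordinate,

$$
\delta c_t=\sum_{s=1}^tW_{s,t}\Big[f_s(1-f_s)c_{s-1}\,U_f\delta\mathbf h_{s-1}+i_s(1-i_s)\phi(y_s)\,U_i\delta\mathbf h_{s-1}+i_s\phi'(y_s)\,U_h\delta\mathbf h_{s-1}\Big].
$$

The cell recursion gives $|W_{s,t}f_sc_{s-1}|\le|c_t|+t-s+1$. Also $|c|\phi'(c)\le1$. With $\chi_s=i_s+1-f_s$, it follows that

$$
|\phi'(c_t)\,\delta c_t|\le\sum_{s=1}^t(t-s+2)\,\chi_s\sum_{k\in\{f,i,h\}}|U_k\delta\mathbf h_{s-1}| .\tag{17}
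$$

For a unit vector $v$,

$$
\chi_s|g_k\cdot v|\le\sqrt L\,\chi_s+2\big(|g_k\cdot v|-\sqrt L\big)_+ .
$$

By (13) with $\Delta=1$, and the Gaussian tail bound, the right side has root mean square at most $e^{-cL}$ for some $c>0$. Lemma 8 gives the bound $2e^{-cL}$ for the empirical root mean square, uniformly in $s$ and $v$. The three gains in (17) are $O(\sqrt L)$, and $\sum_r(r+2)2^{-r}$ is finite. Hence $\|\delta\mathbf h_t-\mathbf w\|=o(1)$.

**The output term expands.** Let $x=x_{t-1}$, and let $v$ be the coordinate vector of $\delta\mathbf h_{t-1}$. The single-neuron version of $\mathbf w$ is

$$
w=a_o\,\sigma'(a_og_o\cdot x)\,\phi(c_t)\;g_o\cdot v .
$$

Let $\vartheta$ be the angle between $v$ and $x$, and split $v$ into parts parallel and orthogonal to $x$. Since $c_t$ is independent of $g_o$ and $\int_{\mathbb R}\sigma'^2=1/6$,

$$
\mathbb Ew^2=(1+o(1))\,\frac{m_t\,a_o\sin^2\vartheta}{6\sqrt{2\pi}\,|x|}+O(1/a_o),\qquad \mathbb E|w|=O(1).
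$$

We know that $0.95\le m_t\le1$ and $0.45\le|x|^2\le1$. Condition (16) gives $\sin^2\vartheta\ge0.97$. So $0.06\le\mathbb Ew^2/a_o\le0.1$ for large $L$.

To transfer these two estimates, clip $g_o\cdot v$ at a large level $M=M(L)$. The clipped version of $w$ is bounded and Lipschitz. The clipping error is at most $a_o(|g_o\cdot v|-M)_+$, which is also covered by Lemma 8. We obtain

$$
a_o/20\le\|\delta\mathbf h_t\|^2\le a_o/9 .
$$

Finally, $|\langle\delta\mathbf h_t,\mathbf h_t\rangle|\le\hat{\mathbb E}|w|+o(1)=O(1)$, while $\|\delta\mathbf h_t\|\to\infty$. This proves (16) at time $t$ and closes the induction. ∎

## Appendix D. LSTM: proof of Theorem 5

### D.1 Erasing wins at every activity level

By (9), $R_k(\Delta)=\beta_k\,r(\alpha_k^2\Delta/\beta_k)$, where $r(u)=1-u/2$ for $u\le1$ and $r(u)=1/(2u)$ for $u\ge1$. The function $ur'(u)/r(u)$ is nonincreasing. The logarithmic derivative of $R_i/R_f$ therefore does not change sign, and this ratio is monotone in $\Delta$.

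By assumption, the ratio exceeds one at $0$ and at $\Delta_*$. So there is a $\delta>0$ with

$$
R_i(\Delta)-R_f(\Delta)\ge\delta\qquad\text{for }0\le\Delta\le\Delta_* .\tag{18}
$$

Fix $\mu>0$ so small that

$$
2\mu(\alpha_i^2+\alpha_f^2)<\beta_i-\beta_f,\qquad 512\,\mu\,\beta_i\max(\alpha_i^2,\alpha_f^2)\le(\beta_i-\beta_f)^2 .\tag{19}
$$

Put $\eta=\delta/10$. Take $0<\epsilon<\mu\Delta_*/2$ so that moving $\Delta$ by $\epsilon$ changes each $R_k$ by at most $\eta$. Let $n_0$ and $\epsilon_1$ be given by Lemma 9, and put $\epsilon_2=(\epsilon_1/14)^2$.

### D.2 The activity becomes small

Consider a consistent sequence. We compare $\phi(c_t)$ with $\varphi_t=\phi(W_{0,t}c_0)$, its value when nothing is written. Along each sample, $\varphi_t$ keeps its sign and decreases in absolute value. Hence $\nu_t=\mathbb E\varphi_t^2$ decreases, and

$$
\|\varphi_t-\varphi_s\|_{L^2}^2\le|\nu_t-\nu_s| .
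$$

Let $T_1$ be the first time at which $\nu_t<2\mu$, or $T$ if there is none. We claim that

$$
\mathbb P\Big(\sum_{s\le t}i_s>\epsilon_2\Big)\le\epsilon_2\qquad\text{for all }t\le T_1.\tag{20}
$$

By (4), inequality (20) implies $\|\phi(c_t)-\varphi_t\|_{L^2}\le3\sqrt{\epsilon_2}$.

Suppose that (20) holds before time $t\le T_1$. Then $m_s\ge\mu$ for all $s<t$. Divide $[0,t-1]$ into at most $1+1/\epsilon_2$ intervals, on each of which $\nu$ varies by at most $\epsilon_2$.

On such an interval $J$, the variables $\phi(c_s)$ are within $7\sqrt{\epsilon_2}\le\epsilon_1$ of each other in $L^2$. The values $m_s$ are within $\epsilon$ of the first one, which we call $m$. By Lemma 9, the vectors $(x_s)_{s\in J}$ have two properties:

- Their pairwise squared distances are at least $2(m\Delta_*-\epsilon)$.
- They are covered by $n_0+1$ balls of radius $\sqrt{m\Delta_*+\epsilon}$.

Suppose that $|J|-1\ge e^{(R_f(m\Delta_*)+3\eta)L}$. Apply Lemma 10(b) to $J$ without its last time $u$. It gives $W_{0,u}\le\exp(-e^{\eta L})$ with probability $1-o(1)$. Then $\nu_u=o(1)$, which contradicts $\nu_u\ge2\mu$. Therefore

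$$
|J|\le2e^{(R_f(m\Delta_*)+3\eta)L}.\tag{21}
$$

By Lemma 10(a) and (18), with probability $1-o(1)$,

$$
\sum_{s\in J}i_{s+1}\le|J|\,e^{-(R_i(m\Delta_*)-2\eta)L}\le2e^{-\delta L/2}.
$$

Summing over the boundedly many intervals proves (20) at time $t$. The bound (21) also shows that $T_1\le e^{O(L)}$. For large $N$, we thus have $T_1<T$ and $\nu_{T_1}<2\mu$.

### D.3 The activity stays small

We show by induction that $m_t\le3\mu$ for $T_1\le t\le T$. By (5), this implies $|x_t|^2\le4\mu$.

Assume the bound on $[T_1,t)$. For $T_1<s\le t$, we have $\mathbb Ei_s\le e^{b_i+2\mu a_i^2}$. Hölder's inequality gives $\mathbb EW_{s,t}\le\mathbb E\bar f^{\,t-s}$, where now $\bar f=\sigma(b_f+2\sqrt\mu\,a_f|Z|)$. The two gates are independent, so by (19),

$$
\mathbb E\sum_{s=T_1+1}^tW_{s,t}\,i_s\le e^{b_i+2\mu a_i^2}\big(1+2e^{b_f+2\mu a_f^2}\big)=o(1).
$$

Together with (20) at time $T_1$, this gives $\|\phi(c_t)-\varphi_t\|_{L^2}\le3\sqrt{\epsilon_2}+o(1)$. Hence $m_t\le\nu_t+6\sqrt{\epsilon_2}+o(1)\le3\mu$.

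### D.4 Convergence at fixed width

We return to the network. By Proposition 1, $\|\mathbf h_t\|^2\le4\mu$ for $T_1\le t\le T$. We use $b$, $\iota$, $q$ and $B_t=B(\mathbf h_t)$ from the proof of Theorem 2.

**Few gates are atypical.** Put $a=\max(a_i,a_f)$ and $M=b/(16a\sqrt\mu)$. By (19), $M^2/2\ge\beta_iL$. If $\mathbf h_t\ne0$, let $v=x_t/|x_t|$. Each $j\in B_t$ satisfies

$$
\big(|g_{k,j}\cdot v|-M\big)_+\ge\frac b{8a\|\mathbf h_t\|}\qquad\text{for some }k\in\{i,f\}.
$$

Since $\mathbb E(|Z|-M)_+^2\le e^{-M^2/2}$, Lemma 8 and Markov's inequality give

$$
\frac{|B_t|}N\le\frac{64a^2}{b^2}\,\|\mathbf h_t\|^2\cdot8e^{-M^2/2}\le\iota\,\|\mathbf h_t\|^2\tag{22}
$$

for large $L$. If $\mathbf h_t=0$, then $B_t$ is empty and (22) is trivial.

**A Lyapunov function.** Let $\psi(c)=\log(1+c^2)$. For $0\le f\le1$,

$$
|\psi'(c)|\le\min(1,2|\phi(c)|),\qquad\psi''\le2,\qquad\psi(c)-\psi(fc)\ge\tfrac12(1-f)\phi(c)^2 .
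$$

For a neuron in $B_t$, the value of $\psi$ rises by at most one in the next step. For any other neuron, (7) gives

$$
\psi(c_{t+1})-\psi(c_t)\le-\tfrac q2\phi(c_t)^2+2\iota|\phi(c_t)||y_{t+1}|+\iota^2y_{t+1}^2 .
$$

Put $E_t=N^{-1}\sum_j\psi(c_{t,j})$. We average over neurons, using (22), the bound $\|\mathbf y_{t+1}\|\le3a_h\|\phi(\mathbf c_t)\|$ and $\iota/q=o(1)$. The result is

$$
E_{t+1}-E_t\le-\tfrac q4\,\|\phi(\mathbf c_t)\|^2 .\tag{23}
$$

With high probability $\max_j|c_{0,j}|\le N$, and then $|c_{t,j}|\le2N$ for $t\le T$. In this range, $\psi(c)\le C(\log N)\,\phi(c)^2$. So (23) contracts $E_t$ by a factor $1-q/(4C\log N)$ at each step. After a further $C(L)\log^2N$ steps, which is before time $T$ for large $N$, we reach $NE_t\le1/2$.

Whenever $NE_t\le1/2$, we have $\sum_jc_{t,j}^2\le e^{1/2}-1<1$. Every coordinate of $U_i\mathbf h_t$ and $U_f\mathbf h_t$ is then at most $3a<b/4$ in absolute value, so $B_t$ is empty. Inequality (23) therefore continues to hold for all later times, using only the operator norm bounds. It follows that $\sum_t\|\phi(\mathbf c_t)\|^2<\infty$, and hence $(\mathbf c_t,\mathbf h_t)\to0$. ∎
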